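\documentclass[a4paper, 12pt, onecolumn]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.} }{\par\medskip}

\title{\LARGE \bf On the Reduction to Prefix-Closed Specifications\\ in Modular Supervisory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In this paper, we revisit a theorem of Komenda, Masopust and van Schuppen on modular discrete-event systems with a coordinator. If a specification and its prefix closure are conditionally decomposable, then nonblocking and nonconflicting local marking supervisors exist for one of the two languages exactly when they exist for the other. We give a proof without lemmas, in which a single change of marking yields both implications. We also show that if the marking of the plants is enforced for the specification but ignored for its closure, then the equivalence holds for nonblocking local plants and fails in general.
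\end{abstract}

\section{Introduction and motivation}
  We study the existence of local supervisors for a discrete-event system composed of synchronized subsystems. In the framework of Ramadge and Wonham~\cite{RW87}, a supervisor disables controllable events to keep the plant within a specification, and it must always leave the plant a way to reach a marked word. For a modular plant, one would like to have one supervisor per subsystem. Willner and Heymann~\cite{WH91} studied this question for separable specifications, which are the products of their local projections. Conditional decomposability~\cite{KMS12} asks for separability only after a set of coordinator events has been added to each local alphabet.

  Komenda, Masopust and van Schuppen~\cite{KMS15} used this notion to pose the following problem. The notation is explained in Section~\ref{sec:prelim}.

  \begin{problem}\label{problem}
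    We are given generators $G_1$ over $\Sigma_1$ and $G_2$ over $\Sigma_2$, an alphabet $\Sigma_k$ with $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k\subseteq\Sigma_1\cup\Sigma_2$, and a language $K\subseteq L_m(G_1\|G_2)$ such that both $K$ and $\overline{K}$ are conditionally decomposable. The coordinator is $G_k=P_k(G_1)\parallel P_k(G_2)$, and the local plants are $H_i=G_i\|G_k$. Find nonblocking supervisors $S_1$ and $S_2$ with
    \[
      L_m(S_1/H_1)\parallel L_m(S_2/H_2)=K
      \quad\text{and}\quad
      L(S_1/H_1)\parallel L(S_2/H_2)=\overline{K}\,.
    \]
  \end{problem}

  For a prefix-closed specification, they test solvability by means of infimal controllable superlanguages~\cite[Proposition~1]{KMS15}. Their main theorem~\cite[Theorem~1]{KMS15} reduces the general case to this one: $K$ has a solution if and only if $\overline{K}$ has. Its proof, the only one we know of, consists of four lemmas. It translates the problem into two coupled language equations and treats the two implications separately.

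  We prove the theorem directly from the definitions. While the two closed loops run together, each of them executes only projections of words of $\overline{K}$. We overwrite the marking on these words and change nothing else. This operation turns a solution for $K$ into one for $\overline{K}$, and a solution for $\overline{K}$ into one for $K$. It is a symmetric version of the marking that~\cite{KMS15} uses for the second implication.

  Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:existence} states the theorem and the construction, and Section~\ref{sec:comparison} compares the two proofs. Section~\ref{sec:marking}, which the proof does not need, discusses the marking of the plants. The proofs are in the appendix.

\section{Preliminaries and definitions}\label{sec:prelim}
  We use the standard notation of~\cite{CL08,Won12}. Throughout, $\Sigma=\Sigma_1\cup\Sigma_2$, the set of uncontrollable events is $\Sigma_u\subseteq\Sigma$, and $i$ ranges over $\{1,2\}$. The empty word is $\eps$, and the {\em prefix closure\/} $\overline{L}$ consists of all prefixes of words of $L$.

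  A {\em projection\/} erases the events outside a given alphabet. We write $P_k$ for the projection to $\Sigma_k$ and $P_{i+k}$ for the projection to $\Sigma_i\cup\Sigma_k$. Prefix closure commutes with union. It also commutes with every projection $P$, because the prefixes of $P(w)$ are the projections of the prefixes of $w$.

  The {\em synchronous product\/} of two languages consists of the words over the union of their alphabets whose projections belong to the respective languages. In particular, for $X_i\subseteq(\Sigma_i\cup\Sigma_k)^*$,
  \[
    X_1\parallel X_2=\{w\in\Sigma^*\mid P_{1+k}(w)\in X_1 \text{ and } P_{2+k}(w)\in X_2\}\,.
  \]
  We call $A\subseteq\Sigma^*$ {\em conditionally decomposable\/} if $A=P_{1+k}(A)\parallel P_{2+k}(A)$.

  A {\em generator\/} $H$ is a deterministic finite automaton with a partial transition function. It generates a prefix-closed language $L(H)$, marks a language $L_m(H)\subseteq L(H)$, and is {\em nonblocking\/} if $\overline{L_m(H)}=L(H)$. Products and projections of generators act on both languages; the alphabet of $P_k(G_i)$ is $\Sigma_i\cap\Sigma_k$.

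  As in~\cite{KMS15}, supervisors carry their own marking. A {\em supervisor\/} for $H$ is thus a pair $S=(V,M)$. The {\em control law\/} $V$ assigns to every $s\in L(H)$ a set $V(s)$ of enabled events, which includes all uncontrollable events of $H$. The closed-loop language $L(S/H)=L(V/H)$ consists of the words $a_1\cdots a_n\in L(H)$ with $a_j\in V(a_1\cdots a_{j-1})$ for all $j$. The {\em marking\/} $M=L_m(S/H)$ is a subset of $L(V/H)$, and $S$ is {\em nonblocking\/} if $\overline{M}=L(V/H)$.

  \begin{definition}[Solution]\label{def:solution}
    Let $(V_i,M_i)$ be a supervisor for $H_i$, and let $C_i=L(V_i/H_i)$. The two supervisors form a {\em solution for\/} $A\subseteq\Sigma^*$ if
    \[
      \overline{M_i}=C_i\,,\qquad M_1\parallel M_2=A\,,\qquad C_1\parallel C_2=\overline{A}\,.
    \]
    The solution is {\em faithful\/} if, in addition, $M_i\subseteq L_m(H_i)\cup P_{i+k}(A)$. \QEDopen
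  \end{definition}

  For $A=K$, the displayed conditions are those of Problem~\ref{problem}. Faithfulness accounts for the common convention that a supervisor marks only words marked by its plant. If $A\subseteq L_m(G_1\|G_2)$, then $P_{i+k}(A)\subseteq L_m(H_i)$ by the definition of $G_k$, and faithfulness says exactly that $M_i\subseteq L_m(H_i)$. The language $\overline{K}$ need not be marked by the plant, which is why the definition exempts the words of $P_{i+k}(A)$: every solution for $A$ has to mark them.

\section{Existence of a solution}\label{sec:existence}
  The first sentence of the following result is~\cite[Theorem~1]{KMS15}. The second comes from the same construction.

  \begin{theorem}\label{thm:main}
    Under the assumptions of Problem~\ref{problem}, $K$ has a solution if and only if $\overline{K}$ has a solution. The same equivalence holds for faithful solutions. \QED
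  \end{theorem}

  Let $R_i=P_{i+k}(\overline{K})$. To pass from a solution for one of the two languages to a solution for the other one, say $B$, we keep the control laws and replace each marking $M_i$ by
  \begin{equation}\label{eq:swap}
    N_i=(M_i\setminus R_i)\cup P_{i+k}(B)\,.
  \end{equation}
  Nonblockingness survives because every removed word is a prefix of an inserted word. The product becomes $B$ because the retained words are never reached in a joint run.

  If $K$ is regular and the given supervisors are finite generators, then $N_i$ is regular, and a trim generator of $N_i$ realizes the new supervisor. Hence, for regular $K$, the theorem also holds for finite-state supervisors.

\section{Comparison with the original proof}\label{sec:comparison}
  The proof in~\cite{KMS15} first characterizes solutions by the equations
  \begin{equation}\label{eq:coupled}
    M_1\parallel P_k(M_2)=P_{1+k}(K)\,,\qquad M_2\parallel P_k(M_1)=P_{2+k}(K)
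  \end{equation}
  (Lemma~1 there). This step uses the cited fact that a projection distributes over a product if it keeps all shared events (Lemma~2). One implication then follows by moving the prefix closure through~(\ref{eq:coupled}) (Lemma~3). For the other, the authors introduce the marking
  \begin{equation}\label{eq:old}
    P_{i+k}(K)\cup(C_i\setminus R_i)
  \end{equation}
  and verify nonblockingness, controllability, the equations~(\ref{eq:coupled}) and nonconflictingness in turn (Lemma~4).

  Formula~(\ref{eq:old}) is the case $M_i=C_i$, $B=K$ of~(\ref{eq:swap}), and the idea of using marked words outside $R_i$ to avoid local blocking is due to~\cite{KMS15}. We simplify the argument in two ways. First, we compute the product of the markings on global words, where $C_1\parallel C_2=\overline{K}$ settles the matter at once. This removes the equations~(\ref{eq:coupled}), the characterization, the distributivity lemma, every use of $P_k$, and the separate proof of nonconflictingness. Second, we inherit the marking outside $R_i$ instead of prescribing it. One formula then serves for both implications, and it preserves faithfulness, whereas~(\ref{eq:old}) may mark words that the plant does not mark.

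\section{The marking of the plants}\label{sec:marking}
  One might read the theorem as saying that an arbitrary solution for $\overline{K}$ gives a faithful solution for $K$. The proof in~\cite{KMS15} does not address this, and the statement is false without a further assumption.

  \begin{example}\label{ex}
    Let $\Sigma_1=\{a,u\}$, $\Sigma_2=\{b,u\}$ and $\Sigma_k=\Sigma_u=\{u\}$. Take nonblocking generators with $L_m(G_1)=\{\eps,au\}$ and $L_m(G_2)=\{b,uu\}$. Then $L(G_k)=\{\eps,u\}$ and $L_m(G_k)=\{\eps\}$, so that
    \[
      L(H_1)=\{\eps,a,au\}\,,\qquad L(H_2)=\{\eps,b,u\}\,,\qquad L_m(H_2)=\{b\}\,.
    \]
    The language $K=\{b\}$ satisfies the assumptions of Problem~\ref{problem}. If $V_1$ disables $a$ and $V_2$ disables nothing, then $C_1=\{\eps\}$ and $C_2=\{\eps,b,u\}$, and the markings $M_i=C_i$ give a solution for $\overline{K}$. However, $u$ is uncontrollable and has no continuation in $H_2$, so every nonblocking supervisor for $H_2$ marks $u$. Since $u\notin L_m(H_2)$, no solution for $K$ is faithful. \QEDopen
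  \end{example}

  The local plant $H_2$ of the example is blocking, and this is the only obstacle.

  \begin{proposition}[Nonblocking local plants]\label{prop}
    Under the assumptions of Problem~\ref{problem}, let $H_1$ and $H_2$ be nonblocking. Then $K$ has a faithful solution if and only if $\overline{K}$ has a solution. \QED
  \end{proposition}

\section{Conclusion and further discussion}
  To turn a solution for $A$ into a solution for $B$, our proof needs only that $\overline{A}=\overline{B}$ and that $B$ is the product of its local projections. It does not use the form of the coordinator, the inclusion $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k$, or the number of subsystems. Hence, for any finite family of local plants, control laws that achieve one specification also achieve, with suitable markings, every separable specification with the same prefix closure. Separability cannot be dropped, since every product of local languages is the product of its own projections, cf.~\cite{KMS12}.

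\appendix
  This appendix proves Theorem~\ref{thm:main} and Proposition~\ref{prop}. Recall that $R_i=P_{i+k}(\overline{K})$, which is a prefix-closed language.

  \begin{restated}{Theorem~\ref{thm:main}}
    Under the assumptions of Problem~\ref{problem}, $K$ has a solution if and only if $\overline{K}$ has a solution. The same equivalence holds for faithful solutions.
  \end{restated}

  \begin{proof}
    Let $A$ and $B$ be the languages $K$ and $\overline{K}$ in either order, and let $(V_i,M_i)$ be a solution for $A$ with closed-loop languages $C_i$. Then $C_1\parallel C_2=\overline{K}=\overline{B}$, and so $\overline{P_{i+k}(B)}=R_i\subseteq C_i$. Put $N_i=(M_i\setminus R_i)\cup P_{i+k}(B)$. Then $(V_i,N_i)$ is a nonblocking supervisor, because
    \[
      \overline{N_i}=\overline{M_i\setminus R_i}\cup R_i=\overline{M_i\cup R_i}=C_i\,.
    \]
    If $w\in N_1\parallel N_2$, then $w\in C_1\parallel C_2=\overline{K}$, and hence $P_{i+k}(w)\in N_i\cap R_i=P_{i+k}(B)$. Together with $P_{i+k}(B)\subseteq N_i$, this gives
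    \[
      N_1\parallel N_2=P_{1+k}(B)\parallel P_{2+k}(B)=B\,.
    \]
    Thus the supervisors $(V_i,N_i)$ form a solution for $B$.

    If the solution for $A$ is faithful, then $P_{i+k}(A)\subseteq R_i$ yields $M_i\setminus R_i\subseteq L_m(H_i)$, so the solution for $B$ is faithful as well.
  \end{proof}

  \begin{restated}{Proposition~\ref{prop}}
    Under the assumptions of Problem~\ref{problem}, let $H_1$ and $H_2$ be nonblocking. Then $K$ has a faithful solution if and only if $\overline{K}$ has a solution.
  \end{restated}

  \begin{proof}
    (If) By Theorem~\ref{thm:main}, it suffices to find a faithful solution for $\overline{K}$. Take any solution for $\overline{K}$, with control laws $V_i$ and closed-loop languages $C_i$. Let $V_i'$ agree with $V_i$ on $R_i$ and enable all events elsewhere, and put
    \[
      C_i'=L(V_i'/H_i)\,,\qquad M_i'=R_i\cup\bigl(C_i'\cap L_m(H_i)\bigr)\,.
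    \]
    Suppose that all proper prefixes of a word $w$ lie in $\overline{K}$. Then all proper prefixes of $P_{i+k}(w)$ lie in $R_i$, where the two control laws agree. Hence $w\in C_1'\parallel C_2'$ if and only if $w\in C_1\parallel C_2=\overline{K}$. This applies to every word of $\overline{K}$. Since $C_1'\parallel C_2'$ is prefix-closed, it would also apply to a shortest word of $(C_1'\parallel C_2')\setminus\overline{K}$, so there is no such word. Therefore $C_1'\parallel C_2'=\overline{K}$. It follows that $R_i\subseteq M_i'\subseteq C_i'$ and
    \[
      \overline{K}\subseteq R_1\parallel R_2\subseteq M_1'\parallel M_2'\subseteq C_1'\parallel C_2'=\overline{K}\,.
    \]

    It remains to show that every $s\in C_i'\setminus R_i$ belongs to $\overline{M_i'}$. As $H_i$ is nonblocking, $st\in L_m(H_i)$ for some word $t$. No extension of $s$ lies in $R_i$, so $V_i'$ disables nothing along $t$, and $st\in C_i'\cap L_m(H_i)\subseteq M_i'$. The supervisors $(V_i',M_i')$ thus form a solution for $\overline{K}$, which is faithful by the definition of $M_i'$.

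    (Only if) This follows from Theorem~\ref{thm:main}.
  \end{proof}

\end{document}
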